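\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[text={7.0in,9.5in},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{re}[thm]{Remark}

\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Small Markovian Fluctuations of the Mutation Rate Can Reverse Dominance in Networks with Three Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the replicator-mutator dynamic with two types, switching the mutation rate confines the population, in the long run, to the range of the equilibria of the two environments. With three types this restriction is shown to fail completely. For every $n\geq3$, $\epsilon\in(0,1)$, and $\rho>1$, an open set of $n$-type networks is constructed, together with small mutation rates $\mu_1$ and $\mu_2=\rho\mu_1$. Every constant rate between $\mu_1$ and $\mu_2$ gives a globally stable equilibrium where type $1$ has frequency above $1-\epsilon$. Under Markovian switching between the two rates at a suitable speed, type $n$ almost surely has average frequency above $1-\epsilon$, from every initial condition. For the explicit family behind the construction, as $\mu_1\to0$, switching at speed $\mu_1^\theta$ reverses dominance if $1/2\leq\theta<3/4$ and preserves it if $\theta<1/2$ or $\theta>3/4$.
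\end{abstract}

\section{Introduction}

The replicator-mutator dynamic describes agents who imitate successful behavior and sometimes copy it incorrectly. It was used by Nowak, Komarova, and Niyogi \cite{NKN01} for language, and by Olfati-Saber \cite{OS07} to ask which behavior comes to dominate a social network. The answer depends on the mutation rate. Changing this rate can create limit cycles \cite{PCL12} and, in a related finite population model, can reverse the ranking of the strategies \cite{ATOTN09}.

Vlasic \cite{V20} let a two-state Markov chain switch the mutation rate of a two-type network, and observed that the process may end up favoring the weaker type. With two types, however, the population cannot stay beyond the equilibria of the two environments (Proposition \ref{limits}). If both environments have globally stable equilibria dominated by the same type, then switching leaves that type dominant. This paper asks how much further the effect in \cite{V20} can go. Can switching hand almost the entire population to a type that is rare in both environments, and in every environment between them? If so, how many types and how large a fluctuation are needed?

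Three types are enough, and the ratio of the two mutation rates may be any number greater than one (Theorem \ref{main}). For example, there is a three-type network and a pair of mutation rates, one percent apart, with the following property. Type $1$ holds $99.9\%$ of the population at both rates and at all rates between them, while type $3$ holds $99.9\%$ on average when the rates are switched at a suitable speed. The network depends on these percentages, and the mutation rates are small, as they must be. For the family used in the construction, both ends of the window of speeds that reverse dominance are located up to logarithmic factors (Theorem \ref{quant}).

Paradoxical effects of switching are well known in other models. The closest result is that of Bena\"im and Lobry \cite{BL16}, following Lobry, Sciandra, and Nival \cite{LSN94}: switching between two Lotka--Volterra environments that favor one species can drive that species to extinction. In that model the other species can invade only if it can invade some average of the two environments; see Malrieu and Zitt \cite{MZ17}. The recent predator-prey example of Noronha and Kaneko \cite{NK26} also has a favorable averaged environment. Here the averaged environments are exactly the intermediate mutation rates, and all of them favor type $1$. Lawley, Mattingly, and Reed \cite{LMR14} showed that linear systems with a stable average can be unstable at intermediate switching speeds. Bena\"im and Strickler \cite{BS19} transferred linear instability to nonlinear fields with a common zero, and discussed epidemic examples in which every average is stable. Those results concern repulsion from a shared equilibrium. The present result locates nearly all of the invariant mass, at a different corner of the simplex, and the only quantity that fluctuates is one scalar, by an arbitrarily small percentage.

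The mechanism is excitability. That a quick change of a parameter can provoke a large excursion from a globally stable state is an idea from Wieczorek, Ashwin, Luke, and Cox \cite{WALC11}. That weak noise can keep an excitable system on such excursions is an idea from Muratov, Vanden-Eijnden, and E \cite{MVE05}. The work below consists of realizing this mechanism in a model where a single matrix fixes both selection and mutation, and of proving estimates that hold on the whole simplex.

\subsection{Preliminary on Markov Chains and Time Averages}

Fix $q_{12},q_{21}>0$, and set
$$
Q=\begin{pmatrix}-q_{12}&q_{12}\\ q_{21}&-q_{21}\end{pmatrix},\qquad q=q_{12}+q_{21},\qquad (\pi_1,\pi_2)=\frac{(q_{21},q_{12})}{q}.
$$
The environment $r(t)$ is the Markov chain on $\{1,2\}$ with generator $\lambda Q$, and $\lambda>0$ is called the \textbf{speed}. Suppose that $\bx(t)$ follows one of two smooth vector fields that preserve the unit simplex $\Delta$, according to the value of $r(t)$. Write $E_{\bx,i}$ for the expectation when $(\bx(0),r(0))=(\bx,i)$.

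\begin{de}
For a continuous $\psi:\Delta\to[0,1]$, let $a_T=\sup_{\bx,i}E_{\bx,i}\int_0^T\psi(\bx(t))\,dt$. The \textbf{upper mean} of $\psi$ is
$$
\mean{\psi}=\lim_{T\to\infty}\frac{a_T}{T}=\inf_{T>0}\frac{a_T}{T}.
$$
\end{de}

The limit exists and equals the infimum because the Markov property makes $a_T$ subadditive.

\begin{lemma}\label{avg}
From every initial condition, $\limsup_{T\to\infty}T^{-1}\int_0^T\psi(\bx(t))\,dt\leq\mean{\psi}$ almost surely. The integral of $\psi$ against any invariant probability measure is at most $\mean{\psi}$. A strict upper bound on $\mean{\psi}$ persists under sufficiently small $C^1$ changes of the two vector fields that keep $\Delta$ invariant.
\end{lemma}
\begin{proof}
Given the past at time $kT$, the integral of $\psi$ over $[kT,(k+1)T]$ has expectation at most $a_T$. The strong law for bounded martingale differences gives the first claim. Starting from an invariant measure gives the second. For fixed $T$, Gronwall's inequality shows that $a_T$ depends continuously on the vector fields, which gives the third.
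\end{proof}

\section{Results}

\subsection{Replicator-Mutator Dynamic}

Let $B=(b_{ij})$ be an $n\times n$ payoff matrix with $b_{ii}=1$ and $0<b_{ij}\leq1$. Call $B$ \textbf{admissible} if $b_{ij}<1$ whenever $i\neq j$, as is assumed in \cite{V20}. Put $f_i=(B\bx)_i$, $\phi=\bx\cdot B\bx$, and $d_i=\sum_{j\neq i}b_{ij}$. With mutation rate $\mu\in(0,1]$, an offspring of type $i$ has type $j\neq i$ with probability $\mu b_{ij}/d_i$. The dynamic on $\Delta$ is
\begin{equation}\label{rm}
\dot x_i=x_i(f_i-\phi)+\mu\Big(\sum_{j\neq i}\frac{b_{ji}}{d_j}\,x_jf_j-x_if_i\Big).
\end{equation}
An equilibrium is \textbf{globally stable} if it is a hyperbolic sink that attracts all of $\Delta$. The right side of \eqref{rm} is affine in $\mu$, so averaging two environments amounts to averaging their mutation rates.

\subsection{Markovian Switching of the Mutation Parameter}

Given $0<\mu_1<\mu_2\leq1$, the switched dynamic is \eqref{rm} with $\mu=\mu_{r(t)}$. Two elementary restrictions hold for every path of the environment.

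\begin{prop}\label{limits}
\begin{enumerate}[(i)]
\item Let $n=2$, and let $e_-$ and $e_+$ be the smallest and largest values of $x_1$ at an equilibrium of either environment. Then every limit point of $x_1(t)$ lies in $[e_-,e_+]$.
\item For every $n$ and every type $k$, $\liminf_{t\to\infty}(1-x_k(t))\geq\mu_1/4$.
\end{enumerate}
\end{prop}
\begin{proof}
For (i), both vector fields are positive at $x_1=0$ and negative at $x_1=1$. Hence both are positive on $[0,e_-)$ and negative on $(e_+,1]$, uniformly on compact subsets. For (ii), let $w=1-x_k$. Then $f_k-\phi\leq w$, the sum in \eqref{rm} is at most $w$, and $x_kf_k\geq x_k^2\geq1-2w$. Therefore $\dot w\geq\mu_1-4w$.
\end{proof}

\begin{re}
In the main case of \cite{V20}, environment $1$ has stable equilibria $a_1,a_3$ separated by an unstable equilibrium $a_2$, and environment $2$ has a globally stable equilibrium $\hat a\in(a_1,a_2)$. Almost surely some sojourn in environment $2$ is long enough to bring $x_1$ below $a_2$. Both fields are negative on $(\hat a,a_2)$, so all limit points then lie in $[a_1,\hat a]$. This holds at all switching rates. In particular, the recurrence inside $(a_2,a_3)$ asserted for certain rates in \cite[Section 3.2]{V20} can only be temporary.
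\end{re}

Thus a nearly complete reversal of dominance requires at least three types and a small value of $\mu_1$. The main theorem shows that no further restriction on the number of types, on the ratio $\mu_2/\mu_1$, or on the proportions $(\pi_1,\pi_2)$ is possible.

\begin{thm}\label{main}
Let $n\geq3$, $\rho>1$, $\epsilon\in(0,1)$, and $Q$ be given. There exist mutation rates $\mu_1>0$ and $\mu_2=\rho\mu_1<\epsilon$, speeds $0<\lambda_-<\lambda_0<\lambda_+$, and a nonempty open set of admissible matrices, for each of which the following hold.
\begin{enumerate}[(i)]
\item For every constant $\mu\in[\epsilon\mu_1,\mu_2/\epsilon]$, Equation \eqref{rm} has a globally stable equilibrium, at which $x_1>1-\epsilon$.
\item At speed $\lambda_0$, $\mean{1-x_n}<\epsilon$. In particular, from every initial condition,
$$
\liminf_{T\to\infty}\frac1T\int_0^Tx_n(t)\,dt>1-\epsilon\qquad\text{almost surely.}
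$$
\item At the speeds $\lambda_-$ and $\lambda_+$, $\mean{1-x_1}<\epsilon$.
\end{enumerate}
\end{thm}

The matrices are perturbations of an explicit family. Divide the types into the three classes $\{1\}$, $\{2,\ldots,n-1\}$, and $\{n\}$. For a small $h>0$, let $B_h$ be the $n\times n$ matrix whose entries depend only on the classes, according to
\begin{equation}\label{Bh}
\begin{pmatrix}
1&1/2&1\\
1-\sigma h^4&1&1-h\\
1-h^4&1&1
\end{pmatrix}.
\end{equation}
When $n=3$ this is $B_h$ itself. Some off-diagonal entries equal $1$, so $B_h$ lies on the boundary of the admissible set. The constants $\sigma,A_1,A_2$ are required to satisfy
\begin{equation}\label{par}
\sigma>2,\qquad 0<A_1<\sigma-1,\qquad \frac{\sigma^2}{4}<A_2<(\sigma-1)^2,\qquad \bar A:=\pi_1A_1+\pi_2A_2\neq\sigma-1.
\end{equation}
Note that $\sigma-1<\sigma^2/4<(\sigma-1)^2$ for every $\sigma>2$. If $q_{12}=q_{21}$, one may take $(\sigma,A_1,A_2)=(4,2,5)$. Finally, set
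$$
m_i=\frac{2n}{n-2}A_i,\qquad \mu_i=m_ih^8,\qquad \lambda=\omega h^4,\qquad \ell=\log(1/h).
$$

\begin{thm}\label{quant}
Let $n\geq3$ and assume \eqref{par}. There are $h_0,c,C>0$, depending only on $n,\sigma,A_1,A_2,Q$, such that the following hold for the matrix $B_h$ whenever $0<h<h_0$ and $\omega>0$.
\begin{enumerate}[(a)]
\item Every constant $\mu\in(0,h^7]$ gives a globally stable equilibrium, at which $1-x_1\leq Ch^2$.
\item $\mean{1-x_n}\leq Ch^2\,(1+1/\omega)\,\ell^{\,1+C\omega}$.
\item $\mean{1-x_1}\leq Ch^3+Ch^{-2}\ell\,\min\{\omega,e^{-c\omega}\}$.
\end{enumerate}
\end{thm}

As $h\to0$, type $n$ therefore takes over when $h^2\ell\ll\omega\ll\ell/\log\ell$, and type $1$ prevails when $\omega\ll h^2/\ell$ or $\omega\gg\ell$. Substituting $\omega=m_1^\theta h^{8\theta-4}$ gives the following corollary.

\begin{cor}
In the setting of Theorem \ref{quant}, take $\lambda=\mu_1^\theta$ and let $h\to0$. If $1/2\leq\theta<3/4$ then $\mean{1-x_n}\to0$. If $\theta<1/2$ or $\theta>3/4$ then $\mean{1-x_1}\to0$.
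\end{cor}

\section{Long-Run Behavior}

Until the proof of Theorem \ref{main}, the matrix is $B_h$, condition \eqref{par} holds, and $h$ is sufficiently small. Write $\delta=h^4$. Positive constants $c,C$ may change from line to line. They never depend on $h$, $\mu$, $\omega$, the initial condition, or the path of the environment.

\subsection{General Behavior}

From now on the indices $1,2,3$ refer to the classes. Their frequencies are
$$
(\xi_1,\xi_2,\xi_3)=(x,y,z)=(x_1,\ x_2+\cdots+x_{n-1},\ x_n),
$$
and their fitnesses are $f_i=1-g_i$, where
$$
g_1=\frac y2,\qquad g_2=\sigma\delta x+hz,\qquad g_3=\delta x,\qquad \bar g:=\sum_i\xi_ig_i=1-\phi.
$$
Let $p_{ij}$ be the probability that a mutant offspring of a parent in class $i$ belongs to class $j$. Then $p_{12}=(n-2)/n$. All payoffs lie in $[1/2,1]$, so $f_i\geq1/2$, and $p_{ij}\geq1/(2n)$ for $i\neq j$. Summing \eqref{rm} over each class gives the closed system
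\begin{equation}\label{lump}
\dot\xi_i=\xi_i\big(\bar g-g_i+\mu M_i\big),\qquad M_i=\frac{I_i}{\xi_i}-f_i\sum_{j\neq i}p_{ij},\qquad I_i=\sum_{j\neq i}p_{ji}\xi_jf_j.
\end{equation}
With $\gamma=1/(4n)$ one has $\gamma(1-\xi_i)\leq I_i\leq1$. Hence the field points strictly inward on the boundary of the triangle, and in the interior
\begin{equation}\label{M}
\frac{\gamma}{\xi_i}-2\leq M_i\leq\frac1{\xi_i},\qquad M_i-M_j\leq\frac3{\xi_i}.
\end{equation}

For the switched dynamic, use the slow time $s=\delta t$ and denote $d/ds$ by a prime. Upper means are unchanged, and the environment now has generator $\omega Q$. Write $m=m_{r}$ and $A=A_{r}$ for the current values, so that $\mu=m\delta^2$ and $A=mp_{12}/2$. A \textbf{signal} is any path of $r$ with finitely many jumps in bounded intervals. Define
$$
u=\frac{y}{2\delta},\qquad v=\frac{z}{h^3},\qquad N=\frac uv=\frac{y}{2hz}.
$$
Then $(g_1,g_2,g_3)/\delta=(u,\ \sigma x+v,\ x)$, and \eqref{lump} yields the exact identities
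\begin{align}
(\log(y/x))'&=u-\sigma x-v+\delta m(M_2-M_1),\label{yx}\\
(\log(z/x))'&=u-x+\delta m(M_3-M_1),\label{zx}\\
(\log N)'&=-(\sigma-1)x-v+\delta m(M_2-M_3).\label{N}
\end{align}
In any fixed box $\{u,v\leq U\}$ one has $x=1-O(h^3)$, $\bar g/\delta=u+O(h^3)$, and $I_2=p_{12}+O(h^3)$. Therefore
\begin{equation}\label{local}
u'=A+u(u-\sigma-v)+O(h),\qquad v'=v(u-1)+O(h),
\end{equation}
with constants depending on $U$.

Equation \eqref{local} explains the construction. Near the vertex $x=1$, class $2$ acts as a prey with immigration rate $A$, and class $3$ acts as its predator. In environment $1$ the prey settles below the level $u=1$, so the predator almost disappears. In environment $2$ the prey is held in check only by the predator. A switch from $1$ to $2$ can therefore start an outbreak, which carries class $3$ to dominance. The way back is slow, because class $1$ has almost no advantage while it is rare.

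The first two lemmas hold for every signal.

\begin{lemma}\label{absorb}
Let $c_0=\gamma m_1/4$ and $C_0=6/\gamma$. The set
$$
\Omega=\{x\geq c_0\delta^2,\quad y\geq c_0\delta^2,\quad z\geq c_0\delta,\quad y\leq C_0z\}
$$
is invariant. It is entered by a time that may depend on $h$, but not on the initial condition or the signal. On $\Omega$,
\begin{equation}\label{Nb}
-u-CN\leq N'\leq-u+C/v.
\end{equation}
Furthermore, $\mean{y}\leq Ch^3$.
\end{lemma}
\begin{proof}
Equations \eqref{lump} and \eqref{M} give $z'\geq\gamma m_1\delta-2z$, and $\xi_i'\geq\gamma m_1\delta-2\xi_i/\delta$ for $i=1,2$. So the three lower bounds are reached in uniform time and are preserved. If $y\geq C_0z$, then \eqref{N} gives
$$
(\log(y/z))'\leq\delta m\Big(\frac3y-\frac\gamma z\Big)\leq-\frac{\delta m_1\gamma}{2},
$$
so the same is true of the last inequality.

Multiply \eqref{N} by $N$ and use $Nv=u$. The upper bound in \eqref{Nb} follows from $M_2-M_3\leq3/y$ and $\delta N/y=1/(2v)$. The lower bound follows from $M_2-M_3\geq-3/z$ and $z\geq c_0\delta$.

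On $\Omega$ one has $v\geq c_0h$ and $0\leq N\leq C/h$. Integrating the upper bound gives $\int_0^Tu\,ds\leq C(1+T)/h$. Since $y=2h^4u$, the last claim follows.
\end{proof}

By Lemma \ref{absorb}, upper means may be estimated using only initial conditions in $\Omega$.

\begin{lemma}\label{return}
There is a constant $V>0$ with the following property. Put
$$
S=\{u\leq\sigma-1,\ v\leq V\},\qquad J=\{0\leq u\leq1,\ v=V\}.
$$
Every solution starting in $\Omega$ enters $S$ at a time $\tau$ satisfying $\int_0^\tau(x+h^2)\,ds\leq C\ell$. If $v(0)>V$, then the solution lies in $J$ at the first time that $v=V$.
\end{lemma}
\begin{proof}
Define the Lyapunov function $W=\log(z/x)+N$. By \eqref{zx}, \eqref{M}, \eqref{Nb}, and $\delta/z=h/v$,
$$
W'\leq-\Big(x+\frac{\gamma m_1\delta}{x}\Big)+\frac{C_1}{v}
$$
for a constant $C_1$. The expression in parentheses is at least $c(x+h^2)$. Take $V=4C_1$ and suppose $v\geq V$. If $x\geq1/2$ then $C_1/v\leq x/2$. If $x<1/2$ then $z\geq1/(2+2C_0)$, so $C_1/v\leq Ch^3$. In both cases,
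\begin{equation}\label{W}
W'\leq-c(x+h^2)\qquad\text{when }v\geq V.
\end{equation}

Next, $\bar g\geq\delta xu$ gives $(\log v)'\geq x(u-1)+\delta mM_3$. At $v=V$ the frequency $z$ is small, so $M_3>0$. Hence $v$ can reach $V$ from above only at a point with $u<1$. This is the assertion about $J$.

Suppose now that $u\geq\sigma-1$. Since $I_2\leq p_{12}x+z$,
$$
\delta mM_2\leq\frac{mI_2}{2u}\leq\frac{A_2x+m_2z/2}{\sigma-1}.
$$
Using $M_3\geq-2$ and $c_0\delta\leq z=h^3v$ in \eqref{N} gives
$$
(\log N)'\leq-\Big(\sigma-1-\frac{A_2}{\sigma-1}\Big)x-v+Ch^3v\leq-c.
$$
The last step uses $A_2<(\sigma-1)^2$ and $x+v\geq x+z\geq1/(1+C_0)$. As $|\log N|\leq C\ell$ on $\Omega$, the solution has $u\leq\sigma-1$ at some time not exceeding $C\ell$.

If $v\leq V$ at that time, the proof is finished. Otherwise $N\leq(\sigma-1)/V$ at that time, so $W\leq C\ell$. Since $W\geq\log z\geq-C\ell$ throughout $\Omega$, inequality \eqref{W} shows that $v$ then reaches $V$, and that the integral of $x+h^2$ grows by at most $C\ell$ in the meantime. The point reached lies in $J\subset S$.
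\end{proof}

\subsection{The Case of a Constant Rate}

Periodic orbits are excluded by a Dulac function of product form, a standard device for replicator equations \cite{HS98}. Uniqueness of the equilibrium then follows from an index count.

\begin{proof}[Proof of Theorem \ref{quant}(a)]
Fix $0<\mu\leq h^7$ and use the original time. Put $G_i=-g_i+\mu M_i$. In the coordinates $(\log(y/x),\log(z/x))\in\mathbb R^2$, the vector field \eqref{lump} is $H=(H_2,H_3)$, where
\begin{align*}
H_2&=G_2-G_1=y/2-\sigma\delta x-hz+\mu(M_2-M_1),\\
H_3&=G_3-G_1=y/2-\delta x+\mu(M_3-M_1).
\end{align*}

\emph{Step 1: a Dulac function.} Let $D_2,D_3$ be the partial derivatives in these coordinates, and let $D_1=-D_2-D_3$. Then $D_i\xi_j=\xi_j(\mathbf 1_{i=j}-\xi_i)$ and $\operatorname{div}H=\sum_iD_iG_i$. The linear form $g_i$ does not contain $\xi_i$, so $D_ig_i=-\xi_ig_i$. Also $|D_i\xi_j|\leq\xi_i$, so $D_iI_i=O(\xi_i)$ and $D_iM_i=-M_i+O(1)$. Thus
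$$
\operatorname{div}H=\bar g-\mu(M_1+M_2+M_3)+O(\mu).
$$
The logarithmic derivative of $y/z^2$ along solutions is $G_2-2G_3-\bar g$. Therefore
\begin{align*}
\frac{z^2}{y}\operatorname{div}\Big(\frac{y}{z^2}H\Big)&=-(\sigma-2)\delta x-hz-\mu(M_1+3M_3)+O(\mu)\\
&\leq-(\sigma-2)\delta x-\frac{\gamma\mu}{x}+C\mu\ \leq\ -c\sqrt{\delta\mu}+C\mu\ <\ 0,
\end{align*}
because $\mu/\delta\leq h^3$. Hence there are no periodic orbits, and the Jacobian has negative trace at every equilibrium.

\emph{Step 2: location of the equilibria.} Every equilibrium is interior and satisfies
\begin{align}
\mu M_2&=(\sigma-1)\delta x+hz+\mu M_3,\label{e1}\\
y/2+\mu M_3&=\delta x+\mu M_1.\label{e2}
\end{align}
By \eqref{e1}, $M_3\leq M_2$ and $hz\leq\mu(M_2-M_3)$. With \eqref{M}, these give $y\leq3z/\gamma$ and $y\leq3\mu/(hz)$. Multiplying the two inequalities gives $y\leq Ch^3$. Next, \eqref{e2} and \eqref{M} give
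\begin{equation}\label{e3}
\delta x+\frac{\gamma\mu}{x}\leq\frac y2+\frac{3\mu}{z}\leq\frac{C\mu}{hz}.
\end{equation}
If $z\geq1/4$, this implies $\sqrt{\delta\mu}\leq C\mu/h$, that is, $h^6\leq C\mu$, which is false. So $z<1/4$ and $x\geq1/2$, and \eqref{e3} now yields
\begin{equation}\label{e4}
z\leq\frac{C\mu}{h^5}\leq Ch^2,\qquad \frac{\mu}{z^2}\geq\frac{ch^{10}}{\mu}\geq ch^3.
\end{equation}
In particular $1-x\leq Ch^2$. It follows that $M_1\leq2$, $M_2\geq\gamma/(2y)$, and $M_3\geq\gamma/(2z)$. Then \eqref{e2} gives $y\leq2\delta+4\mu$ and $\mu/z\leq C\delta$, and \eqref{e1} gives $(\sigma-1)\delta x\leq\mu M_2\leq Ch^3$. Consequently,
\begin{equation}\label{e5}
\frac\mu z\leq Ch^4,\qquad\frac\mu y\leq Ch^3,\qquad \frac{\mu I_2}{y^2}\geq\frac{(\sigma-1)\delta x}{2\delta+4\mu}\geq\frac{\sigma-1}{2}-Ch^2.
\end{equation}

\emph{Step 3: uniqueness and attraction.} Regard $H$ as a function of $(y,z)$, with $x=1-y-z$. At an equilibrium, \eqref{e4} and \eqref{e5} give
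\begin{align*}
\partial_yH_2&=\tfrac12+\sigma\delta-\mu I_2/y^2+O(\mu/y)<0,&\partial_zH_2&=\sigma\delta-h+O(\mu/y)<0,\\
\partial_yH_3&=\tfrac12+\delta+O(\mu/z)>0,&\partial_zH_3&=\delta-\mu I_3/z^2+O(\mu/z)<0,
\end{align*}
where the first inequality uses $\sigma>2$. The determinant is positive, and the change of coordinates preserves orientation. Together with Step 1, this shows that every equilibrium is a hyperbolic sink and has index $1$. The field points inward on the boundary of the triangle, so the indices sum to $1$ and there is exactly one equilibrium. By Step 1 and the Poincar\'e--Bendixson theorem, it attracts every solution of \eqref{lump}.

\emph{Step 4: the types within class $2$.} If $n>3$, let $d$ be the common off-diagonal row sum of these types. By \eqref{rm}, the difference between two of their frequencies solves a scalar linear equation with coefficient $f_2-\phi-\mu f_2(1+1/d)$. At the equilibrium, $\dot y=0$ gives $f_2-\phi=-\mu M_2\leq0$, so the coefficient is negative. All such differences therefore tend to zero. The full Jacobian is block triangular, so the equilibrium of \eqref{rm} is a hyperbolic sink as well.
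\end{proof}

\subsection{The Case of Intermediate Switching}

The next lemma shows that one well-timed switch nearly eliminates type $1$. The sojourn in environment $1$ that it requires has length only of order $\log\log(1/h)$.

\begin{lemma}\label{trigger}
There are constants $T_0,T_1,T_2>0$ with the following property. Start in $\Omega\cap S$. Let the signal be arbitrary up to time $T_0$, then equal to $1$ for a finite time of at least $T_1\log\ell$, and then equal to $2$ for time $T_2$. Then $x\leq h^2$ at some moment of this last interval.
\end{lemma}
\begin{proof}
\emph{Step 1: the predator declines.} The convex polynomial $P(u)=A_1+u(u-\sigma)$ satisfies $P(1)=P(\sigma-1)=A_1-\sigma+1<0$. Choose $0<u_0<1$, $u_1>\sigma-1$, and $\beta>0$ with $P\leq-2\beta$ on $[u_0,u_1]$. By \eqref{local}, there is $T_0>0$ such that $u\leq u_1$ and $v\leq2V$ on $[0,T_0]$ for every signal.

In environment $1$, and inside any fixed box, \eqref{local} gives $u'\leq-\beta$ for $u\in[u_0,u_1]$, and $v'\leq u_1v+1$ for $u\leq u_1$. So $u\leq u_0$ after a further time $(u_1-u_0)/\beta$. During that time $v$ is bounded by a constant independent of the box, and the box is chosen larger than this constant. From then on $u\leq u_0$ and $v'\leq-(1-u_0)v+O(h)$. Hence, for a suitable $T_1$,
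$$
u\leq u_0,\qquad v\leq\ell^{-2}
$$
whenever the sojourn in environment $1$ has lasted at least $T_1\log\ell$.

\emph{Step 2: the prey escapes.} Let $U_1=8(\sigma+1)$. In environment $2$, as long as $u\leq U_1$ and $v\leq1$,
$$
u'\geq A_2-\sigma^2/4-U_1v-O(h),\qquad v'\leq U_1v+O(h).
$$
On any bounded time interval the second inequality keeps $v\leq C\ell^{-2}$. Since $A_2>\sigma^2/4$, the first shows that $u$ reaches $U_1$ within a bounded time. At that moment $N\geq c\ell^2$.

\emph{Step 3: the outbreak crosses the simplex.} Restart the clock at that moment, and set $R=y/x$, so that $R(0)>2\delta U_1$. Consider the maximal time interval, of length $T$, on which
$$
x\geq h^2,\qquad N\geq4,\qquad R\geq2\delta U_1.
$$
If $x\geq1/2$, then $u\geq R/(4\delta)\geq4(\sigma+1)$. If $x<1/2$, then $N\geq4$ gives $z\leq y/(8h)$. Thus $1/2<y+z\leq y/(4h)$, and $u\geq h^{-3}$. In both cases,
$$
u\geq4(\sigma+1),\qquad \frac1u\leq\frac{4\delta}{R}+h^3.
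$$
Moreover $v\leq u/4$ and $\delta m(M_2-M_1)\geq-3m_2h^2\geq-1$. So \eqref{yx} gives $(\log R)'\geq u/2$. The ratio $R$ is therefore increasing, and it stays in $[2\delta U_1,h^{-2}]\subset[h^4,h^{-2}]$. It follows that
$$
\int_0^Tu\,ds\leq12\ell,\qquad T\leq\int_{2\delta U_1}^{h^{-2}}\Big(\frac{8\delta}{R}+2h^3\Big)\frac{dR}{R}\leq\frac4{U_1}+12h^3\ell<1.
$$
The lower bound in \eqref{Nb} now gives, throughout the interval,
$$
N\geq e^{-C}N(0)-12\ell\geq c\ell^2-12\ell>4.
$$
Hence the interval can only end with $x=h^2$. Take $T_2$ to be the time bound from Step 2 plus one.
\end{proof}

\begin{lemma}\label{dwell}
For every signal, if $x(0)\leq h^2$ then $x\leq2h^2$ on $[0,D]$, where $D=h^{-2}/(4\sigma+m_2)$.
\end{lemma}
\begin{proof}
Since $yv=2huz\leq(1-x)u$,
$$
\frac{\bar g-g_1}{\delta}=-(1-x)u+y(\sigma x+v)+zx\leq\sigma x.
$$
Thus $x'\leq\sigma x^2+m_2\delta$, which is at most $(4\sigma+m_2)h^4$ while $x\leq2h^2$.
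\end{proof}

\begin{lemma}\label{cost}
Let $\tau_*$ be the first time that $x\leq h^2$. For all initial conditions in $\Omega\times\{1,2\}$,
$$
E\int_0^{\tau_*}x\,ds\leq\Lambda:=C(1+1/\omega)\,\ell^{\,1+C\omega}.
$$
In particular, $\tau_*$ is almost surely finite.
\end{lemma}
\begin{proof}
Divide time into attempts. The first attempt begins on entering $S$. If $r=2$ at time $T_0$ after an attempt begins, the attempt ends then. Otherwise it ends at time $T_2$ after the next jump of $r$. The following attempt begins at the first subsequent time that the solution is in $S$. An attempt is \emph{successful} if its signal has the form in Lemma \ref{trigger}. Its \emph{cost} is the integral of $x$ from its beginning to the beginning of the next attempt.

Condition on the past at the beginning of an attempt, and let $a$ be the probability that $r=1$ after time $T_0$. Then
$$
a\geq\pi_1\big(1-e^{-\omega qT_0}\big)\geq\frac{c}{1+1/\omega}.
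$$
The probability of success is
$$
a\exp\big(-\omega q_{12}T_1\log\ell-\omega q_{21}T_2\big)\geq a\,\ell^{-C\omega}.
$$
By Lemma \ref{return}, the expected cost is at most
$$
T_0+a\Big(\frac1{\omega q_{12}}+T_2\Big)+C\ell\leq Ca(1+1/\omega)\ell.
$$
So the conditional expected cost is at most $C(1+1/\omega)\ell^{1+C\omega}$ times the conditional probability of success.

Multiply this inequality for the $j$th attempt by the indicator that all earlier attempts failed, take expectations, and sum over $j$. The probabilities that the first success occurs at attempt $j$ sum to at most one. Hence the expected total cost up to and including the first success is at most $C(1+1/\omega)\ell^{1+C\omega}$. If there is no success, the attempts exhaust the time axis, since each lasts at least $T_0$. The initial passage to $S$ contributes at most $C\ell$, and Lemma \ref{trigger} gives the stated bound. Finiteness follows because $x>h^2$ before $\tau_*$.
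\end{proof}

\begin{proof}[Proof of Theorem \ref{quant}(b)]
Start in $\Omega$. Let a cycle consist of waiting until $x\leq h^2$ and then waiting a further time $D$. By Lemmas \ref{dwell} and \ref{cost} and the strong Markov property, the integral of $x$ over a cycle has conditional expectation at most $\Lambda+2h^2D$. At most $T/D+1$ cycles begin in $[0,T]$. Therefore
$$
\mean{x}\leq\Lambda/D+2h^2\leq Ch^2\Lambda.
$$
Since $1-x_n=x+y$ and $\mean{y}\leq Ch^3$, the result follows.
\end{proof}

\subsection{The Case of Slow or Fast Switching}

By Lemma \ref{return}, every outbreak ends on the segment $J$. From there, a new outbreak cannot begin as long as the signal is close on average to one of the constants $A_1$, $A_2$, or $\bar A$.

\begin{lemma}\label{trap}
There are constants $T_3,\eta>0$ and $U\geq V$ with the following property. Let $\alpha\in\{A_1,A_2,\bar A\}$, let the solution start in $J$, and suppose that
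\begin{equation}\label{good}
\sup_{0\leq T\leq T_3}\Big|\int_{jT_3}^{jT_3+T}\big(A(s)-\alpha\big)\,ds\Big|\leq\eta
\end{equation}
for $j=0,\ldots,k-1$. Then $v\leq U$ on $[0,kT_3]$.
\end{lemma}
\begin{proof}
Consider the limiting system
$$
u'=\alpha+u(u-\sigma-v),\qquad v'=v(u-1)
$$
on the quadrant $[0,\infty)^2$. It is first shown that there is a compact set $K\supset J$ which the time-$T$ flow maps into the interior of $K$, relative to the quadrant, for all large $T$. By \eqref{par}, $\alpha\neq\sigma-1$.

If $\alpha<\sigma-1$, take $K=[0,1]\times[0,V]$. Since $u'<0$ on $u=1$, solutions from $K$ have $u<1$, and hence $v<V$, at all positive times.

If $\alpha>\sigma-1$, let $v_*=\alpha-\sigma+1$. For $v>0$, set $w=1/v$ and $N=u/v$. Then $w'=w-N$ and $N'=\alpha w-(\sigma-1)N-u$. Eliminating $N$ gives the damped oscillator
$$
w''+(\sigma-2+v)\,w'+v_*w=1.
$$
Its energy $\mathcal E=(w-N)^2+v_*w^2-2w$ satisfies $\mathcal E'=-2(\sigma-2+v)(w-N)^2\leq0$. So $w$ and $N$ are bounded along each solution. Since $(\log v+N)'\leq\alpha/v-1$, the variable $v$ is bounded as well. Each solution thus stays in a compact subset of $\{u\geq0,v>0\}$.

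The only invariant subset of $\{\mathcal E'=0\}=\{u=1\}$ is the point $(1,v_*)$, which is a strict minimum of $\mathcal E$. By LaSalle's principle, this point is asymptotically stable and attracts $\{u\geq0,v>0\}$, uniformly on compact sets. Take $K$ to be the union of $J$ and a small closed disc centered at $(1,v_*)$.

Choose $T_3$ large enough for all three values of $\alpha$. Choose $U$ so that the limiting solutions from $K$ satisfy $u,v\leq U-1$ on $[0,T_3]$. The signal enters \eqref{local} additively. So by \eqref{good} and Gronwall's inequality, a true solution starting in $K$ stays within $C(\eta+h)$ of the limiting one for time $T_3$. For small $\eta$ and $h$ it remains in the box and ends in $K$. Induction on $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quant}(c)]
Call $\Theta>0$ a \emph{safe time} if, from every initial condition in $J\times\{1,2\}$, the probability that $v\leq U$ on $[0,\Theta]$ is at least $1/2$. It is first shown that every safe time satisfies
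\begin{equation}\label{safe}
\mean{1-x}\leq Ch^3+Ch^{-2}\ell/\Theta.
\end{equation}
Start in $\Omega$. Let an excursion begin when $v\geq2U$ and end when $v$ next equals $V$. Outside excursions, $1-x\leq(1+C_0)z\leq Ch^3$. By Lemma \ref{return}, each excursion lasts at most $Ch^{-2}\ell$ and ends in $J$. By the strong Markov property, it is followed by a gap of length at least $\Theta$ with conditional probability at least $1/2$. At most $T/\Theta+1$ such gaps can begin in $[0,T]$. Hence the expected number of excursions ending in $[0,T]$ is at most $2(T/\Theta+1)$, and \eqref{safe} follows.

Lemma \ref{trap} with $\alpha=A_{r(0)}$ shows that $v\leq U$ until the first jump of $r$. Therefore $\Theta=(\log2)/(\omega q)$ is a safe time for every $\omega$.

For large $\omega$, take $\alpha=\bar A$. The function $F(i)=A_i-\bar A$ satisfies $QF=-qF$, so
$$
\mathcal M_T=F(r(T))-F(r(0))+\omega q\int_0^TF(r(s))\,ds
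$$
is a martingale. Its jumps have size $A_2-A_1$ and occur at rate at most $\omega q$. Hence $\exp(\pm\kappa\mathcal M_T-C\kappa^2\omega T)$ is a supermartingale for $0<\kappa\leq1$. If \eqref{good} fails for $j=0$, then $\sup_{T\leq T_3}|\mathcal M_T|\geq\omega q\eta-(A_2-A_1)$. The maximal inequality, with a small fixed $\kappa$, bounds the probability of this event by $Ce^{-c\omega}$. The same bound holds for every $j$ by the Markov property.

A union bound and Lemma \ref{trap} now show that $\Theta=ce^{c\omega}$ is a safe time once $\omega$ exceeds a constant $\omega_0$. Insert the two safe times into \eqref{safe}. For $\omega\leq\omega_0$ the first one suffices, since then $\omega\leq Ce^{-c\omega}$.
\end{proof}

It remains to pass from $B_h$ to admissible matrices.

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\sigma\in(2,1+\sqrt\rho)$, then $A_2\in(\sigma^2/4,(\sigma-1)^2)$, and set $A_1=A_2/\rho<1$. At most one value of $A_2$ gives $\bar A=\sigma-1$. Avoiding it ensures \eqref{par}, and $\mu_2=\rho\mu_1$.

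Let $\lambda_-,\lambda_0,\lambda_+$ correspond to $\omega=h^3,1,h^{-1}$. Fix $h$ so small that $\mu_2/\epsilon\leq h^7$ and that the relevant bounds in Theorem \ref{quant} are less than $\epsilon$. Then (i), (ii), and (iii) hold for $B_h$. By Lemma \ref{avg}, (ii) and (iii) hold for all nearby matrices.

For (i), fix $\mu\in[\epsilon\mu_1,\mu_2/\epsilon]$. A quadratic Lyapunov function gives a small ellipsoid around the equilibrium, contained in $\{x_1>1-\epsilon\}$, on which the flow is strictly inward and contracting. By compactness, all solutions are in its interior at a common time. These properties persist under small changes of $(B,\mu)$, and they imply that there is a globally stable equilibrium in the ellipsoid. The interval of mutation rates is compact, so one neighborhood of $B_h$ serves for all of them.

Finally, the off-diagonal entries of $B_h$ lie in $(0,1]$. Every neighborhood of $B_h$ therefore contains a nonempty open set of admissible matrices.
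\end{proof}

\section{Conclusions}

With two types, the equilibria of the two environments bound the long-run behavior of the switched dynamic. With three or more types, even global stability with the same dominant type, over a wide interval of mutation rates, does not determine which type dominates under switching. Three is the least number of types for which this happens, and there is no positive lower bound, valid for all networks, on the relative fluctuation that is needed. In the family constructed here the reversal disappears under both slow and fast switching, so neither of these two standard approximations detects it.

Two quantitative questions are left open. At speed $\mu_1^{1/2}$, Theorem \ref{quant} leaves the other types an average share of at most $\mu_1^{1/4}$ times a power of $\log(1/\mu_1)$. Proposition \ref{limits} gives only the lower bound $\mu_1/4$, and the best exponent among networks that exhibit a reversal is not determined. The limiting shares at the borderline speed $\mu_1^{3/4}$ are also not determined.

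\begin{thebibliography}{99}

\bibitem{NKN01} M.~A. Nowak, N.~L. Komarova, and P.~Niyogi. Evolution of universal grammar. \emph{Science}, 291:114--118, 2001.

\bibitem{OS07} R.~Olfati-Saber. Evolutionary dynamics of behavior in social networks. In \emph{Proceedings of the 46th IEEE Conference on Decision and Control}, 2007.

\bibitem{PCL12} D.~Pais, C.~H. Caicedo-N\'u\~nez, and N.~E. Leonard. Hopf bifurcations and limit cycles in evolutionary network dynamics. \emph{SIAM J. Appl. Dyn. Syst.}, 11:1754--1784, 2012.

\bibitem{ATOTN09} T.~Antal, A.~Traulsen, H.~Ohtsuki, C.~E. Tarnita, and M.~A. Nowak. Mutation-selection equilibrium in games with multiple strategies. \emph{J. Theoret. Biol.}, 258:614--622, 2009.

\bibitem{V20} A.~Vlasic. Markovian switching of mutation rates in evolutionary network dynamics. arXiv:2005.00900, 2020.

\bibitem{BL16} M.~Bena\"im and C.~Lobry. Lotka--Volterra with randomly fluctuating environments or ``how switching between beneficial environments can make survival harder''. \emph{Ann. Appl. Probab.}, 26:3754--3785, 2016.

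\bibitem{LSN94} C.~Lobry, A.~Sciandra, and P.~Nival. Effets paradoxaux des fluctuations de l'environnement sur la croissance des populations et la comp\'etition entre esp\`eces. \emph{C. R. Acad. Sci. S\'er. III}, 317:102--107, 1994.

\bibitem{MZ17} F.~Malrieu and P.-A. Zitt. On the persistence regime for Lotka--Volterra in randomly fluctuating environments. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 14:733--749, 2017.

\bibitem{NK26} R.~F. Noronha and K.~Kaneko. A loser in both environments can survive by switching between them. arXiv:2607.04204, 2026.

\bibitem{LMR14} S.~D. Lawley, J.~C. Mattingly, and M.~C. Reed. Sensitivity to switching rates in stochastically switched ODEs. \emph{Commun. Math. Sci.}, 12:1343--1352, 2014.

\bibitem{BS19} M.~Bena\"im and E.~Strickler. Random switching between vector fields having a common zero. \emph{Ann. Appl. Probab.}, 29:326--375, 2019.

\bibitem{WALC11} S.~Wieczorek, P.~Ashwin, C.~M. Luke, and P.~M. Cox. Excitability in ramped systems: the compost-bomb instability. \emph{Proc. R. Soc. A}, 467:1243--1269, 2011.

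\bibitem{MVE05} C.~B. Muratov, E.~Vanden-Eijnden, and W.~E. Self-induced stochastic resonance in excitable systems. \emph{Physica D}, 210:227--240, 2005.

\bibitem{HS98} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
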